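# Deterministic *K*-Set Structure by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-set structure follows a stream of insertions and deletions and lists the surviving items with their frequencies whenever at most $k$ items survive. Consider items in $\{1,\ldots,N\}$ with frequencies bounded by $M$ in absolute value. The main result of Ganguly and Majumder is a deterministic $k$-set structure of $O(k(\log M+\log N)^2)$ bits which, for non-negative frequencies, also decides whether at most $k$ items survive. We give a short, self-contained proof of this result, including its bounds on time and field size, for both non-negative and signed frequencies. The proof rests on Lagrange's interpolation formula over a single prime field.

## 1 Introduction

Suppose that a router sees connections open and close. At busy times there are far too many to remember, but whenever their number falls to $k$, we want to learn this and list them. A $k$-set structure does so in space roughly proportional to $k$. Ganguly and Majumder [6] studied deterministic structures of this kind, and this paper gives a simpler proof of their main result.

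### 1.1 Data Streaming Model

A stream consists of records $(i,v)$, each of which adds the integer $v$ to the frequency $f_i$ of an item $i\in\{1,\ldots,N\}$. Frequencies start at zero and satisfy $|f_i|\le M$ at all times. The stream is *strict* if they always remain non-negative, and *general* if either sign is allowed. We write $S=\{i: f_i\ne0\}$ and $n=|S|$, and assume $N\ge2$, $M\ge1$ and $1\le k\le N$.

### 1.2 *K*-set structure

**Definition 1** (after [6]). *A weak $k$-set structure processes records by a procedure* Update. *Whenever $n\le k$, its procedure* Count *returns $n$ and its procedure* Retrieve *returns the multi-set $\{(i,f_i): i\in S\}$. A strong $k$-set structure also has a procedure* IsCard, *which decides at any time whether $n\le k$.* □

Between queries, $n$ may be as large as $N$. An *operation* is an arithmetic operation in a finite field fixed in advance, or a word operation on $O(\log M+\log N)$ bits. As in [6], *space* means the size of the stored structure. Section 4.3 accounts for temporary storage as well.

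### 1.3 Previous work on deterministic *k*-set structures

Lemma 4 of [6] asserts a strong structure for strict streams and a weak structure for general streams. Both occupy $O(k(\log M+\log N)^2)$ bits and use a field of size $O(kM+N)$. *Retrieve* takes $O(k^4(\log M+\log N))$ operations, and *IsCard* and *Count* take $O(k^3)$. The argument represents the items as eigenvalues of a quotient of two Hankel matrices and locates them by a dyadic search. It obtains *IsCard* from a separate rank test, justified by positive definiteness.

Two steps of that argument need more than is given there. First, positive definiteness does not pass to a finite field. For $k=1$ and the items $1,2,4$, each of frequency one, the test matrix is $\left(\begin{smallmatrix}3&7\\7&21\end{smallmatrix}\right)$, which has rank one modulo $7$. Second, the dyadic search assumes non-negative frequencies. Retrieval with signed frequencies is referred to a real-arithmetic method that uses $O(k^2\log N+k\log M)$ bits. Our proof needs neither step.

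Ganguly [5] later approached sparsity testing through lossless expanders, whose construction is a substantial ingredient in itself.

### 1.4 Contributions

We prove all of [6, Lemma 4]. Let $L=\lfloor\log_2(N/k)\rfloor+1$. Our structures occupy $O(kL(\log M+\log N))$ bits and use a prime field of size $O(kM+N)$. An update costs $O(kL)$ operations in the worst case, which is asymptotically no more than in [6]. For strict streams, all three queries take $O(k^2)$ operations. For general streams, *Count* takes $O(k^3)$ and *Retrieve* takes $O(k^4L)$.

The simplification for strict streams is that the dyadic search is itself the cardinality test. If few intervals are occupied at one level, their halves give a short list of candidates at the next, and interpolation gives the exact frequency of each candidate. The search therefore either finishes or exhibits too many occupied intervals. No eigenvalues, ranks or determinants are involved. For general streams, the same search works with one rank comparison per candidate.

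### 1.5 Organization

Section 2 credits the techniques that we borrow. Section 3 recalls why *IsCard* is confined to strict streams. Section 4 contains the entire proof of the main result, and Section 5 concludes.

## 2 Related Problems

### 2.1 Sparse Fourier Transforms and Convolutions

The closest precedent for our search on strict streams is the sparse Fourier algorithm of Plonka, Wannenwetsch, Cuyt and Lee [11]. Assuming that no cancellation occurs, it refines a support one bit at a time and solves a complex Vandermonde system at each step. Bringmann, Fischer and Nakos [2] use a similar recursion for non-negative convolution. They work over finite fields, with elements of large order and Chinese remaindering.

We apply this idea to the dyadic power sums of [6]. The interpolation nodes are then simply the indices of the intervals, so neither a precision analysis nor special field elements are required. Dyadic search itself is standard in streaming [4]. To answer queries quickly we use global rebuilding [10], together with the fact that a dense vector stays dense for a while, which is also exploited in [1].

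### 2.2 Syndrome Decoding

Recovering a signed sparse vector from its power sums is the classical problem behind Prony's method and Reed–Solomon decoding. Lemma 3 below comes from that theory and also appears in [6]; we reprove it. The classical route ends with polynomial root finding, which is the difficult step to make deterministic in large characteristic. A recent preprint [9] announces deterministic polynomial-time factorization over prime fields, using a Hecke zero-free theorem. Cheraghchi and Ribeiro [3] avoid root finding by combining expanders with bit masks, at a cost of $O(k\log^2N)$ measurements.

We avoid root finding by weighting the power sums with prefixes of the item. The weighting is in the spirit of bit masking, and the resulting test is a form of the matrix pencil method [7]. At the finest level, it is essentially the eigenvalue test of [6].

## 3 Lower Bounds

For $k\le N/4$, it is shown in [6] that *IsCard* needs $\Omega(N)$ bits on general streams. The usual argument for equality testing gives this directly.

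**Lemma 1.** *On general streams, a deterministic strong $k$-set structure needs at least $N-k$ bits, even for $M=1$.*

*Proof.* Suppose that inserting two different subsets $T,T'$ of $\{k+1,\ldots,N\}$ leads to the same memory state. Continue both streams by deleting $T$ and inserting $1,\ldots,k$. The states remain equal. However, the first stream has $k$ items and the second has $k+|T\triangle T'|>k$, so one answer is wrong. Hence there are at least $2^{N-k}$ states. □

## 4 *K*-set structure

By Bertrand's postulate, fix a prime $p$ with $3kM+N<p\le2(3kM+N)$, and let $F=GF(p)$. For $0\le s\le L$, define

$$h_s(i)=\lfloor i/2^s\rfloor,\qquad S_s=\{h_s(i): i\in S\}.$$

Thus $S_s$ lists the occupied dyadic intervals of length $2^s$. The *candidates* at each level are

$$C_L=\{0,\ldots,k-1\},\qquad C_s=\{2c,\,2c+1: c\in S_{s+1}\}\quad(0\le s<L).$$

Since $k2^L>N$ and $h_{s+1}(i)=\lfloor h_s(i)/2\rfloor$, we have

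$$S_s\subseteq C_s,\qquad |S_s|\le n,\qquad S_0=S. \tag{1}$$

All items and candidates lie in $\{0,\ldots,N+1\}$, which we regard as a subset of $F$. Both structures find $S$ by computing $S_L,S_{L-1},\ldots,S_0$ in turn. They differ in how they select $S_s$ from $C_s$.

### 4.1 Basic Properties

The *power sums* of a function $g:F\to F$ are $l_r(g)=\sum_x g(x)x^r$, with $0^0=1$.

**Lemma 2.** *Suppose that $g$ vanishes outside a given set $C$ of size $d$. Then $g$ can be computed from $l_0(g),\ldots,l_{d-1}(g)$ in $O(d^2)$ operations. If these sums are all zero, then $g=0$.*

*Proof.* Let $P(z)=\prod_{c\in C}(z-c)$. For $c\in C$, write $P_c(z)=P(z)/(z-c)=\sum_{r<d}a_rz^r$. This polynomial vanishes at every point of $C$ except $c$, so

$$\sum_{r<d}a_r\,l_r(g)=\sum_x g(x)P_c(x)=g(c)P_c(c).$$

Dividing by $P_c(c)\ne0$ gives $g(c)$. Expanding $P$ takes $O(d^2)$ operations, after which each $c$ takes $O(d)$. □

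The following consequence is needed only for general streams. Let $H(g)$ be the $k\times k$ matrix with entries $l_{a+b}(g)$, $0\le a,b<k$.

**Lemma 3.** *If $g$ is non-zero at exactly $t\le k$ points, then $\operatorname{rank}H(g)=t$.*

*Proof.* Identify a vector $q\in F^k$ with the polynomial $Q(z)=\sum_{b<k}q_bz^b$. The entries of $H(g)q$ are the first $k$ power sums of the function $gQ$. By Lemma 2, they are all zero exactly when $Q$ vanishes at the $t$ points. Such polynomials form a space of dimension $k-t$. □

### 4.2 Implementing *k*-sets

**Strict streams.** Store the integer $m=\sum_i f_i$ and the following counters in $F$:

$$l_r^s=\sum_i f_i\,h_s(i)^r,\qquad 0\le r<6k,\quad 0\le s\le L. \tag{2}$$

We search with threshold $3k$ because the slack will be useful for queries.

**Lemma 4.** *For a strict stream, $O(k^2L)$ operations on $m$ and the counters (2) suffice to decide whether $n\le3k$ and, if so, to recover the multi-set.*

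*Proof.* If $m>3kM$, then $n>3k$ and we stop. Otherwise, each interval total

$$g_s(c)=\sum_{i:\,h_s(i)=c}f_i$$

is a sum of non-negative integers and is less than $p$. It is therefore non-zero in $F$ exactly when $c\in S_s$. The counters at level $s$ are the first $6k$ power sums of $g_s$.

For $s=L,\ldots,0$, suppose that we know $C_s$ and that $|C_s|\le6k$. This holds for $s=L$. By (1) and Lemma 2, we obtain $g_s$, and hence $S_s$, in $O(k^2)$ operations. If $|S_s|>3k$, then $n>3k$ and we stop. Otherwise, $S_s$ gives at most $6k$ candidates for the next level. If we never stop, then $n=|S_0|\le3k$ and we have found $g_0=f$. □

**Answering queries.** We spread this search over the updates. Cut the stream into blocks of $k$ records. At the start of each block, copy $m$ and the counters. Run the search on the copy, performing $O(kL)$ operations per record, so that it ends with the block. Keep the outcome of the last completed search and the at most $2k$ records received since its copy was made. Initially, the outcome is the empty multi-set at time zero.

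Each record changes $n$ by at most one. Hence, if the stored outcome is "more than $3k$ items", then currently $n>k$. Otherwise, we apply the at most $2k$ saved records to a copy of the stored list of at most $3k$ pairs. This gives the current multi-set in $O(k^2)$ operations, and so answers *IsCard*, *Count* and *Retrieve*.

**General streams.** Here the frequencies within an interval may cancel, so we use $h_s(i)$ as a weight instead. Store in $F$ the counters

$$\sum_i f_i\,i^r\quad\text{and}\quad\sum_i f_i\,h_s(i)\,i^r,\qquad 0\le r<2k,\quad 0\le s\le L. \tag{3}$$

Viewing $f$ and $fh_s$ as functions on $F$ that vanish outside $S$, these counters supply the matrices $H(f)$ and $H(fh_s)$.

Suppose that $n\le k$. Every non-zero frequency is non-zero in $F$, so Lemma 3 gives $n=\operatorname{rank}H(f)$. Gaussian elimination thus implements *Count* in $O(k^3)$ operations.

For a candidate $c\in C_s$, multiplying $f$ by $h_s-c$ removes exactly the items with $h_s(i)=c$. Since $H$ is linear, Lemma 3 applied to $f\cdot(h_s-c)$ gives

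$$c\in S_s\iff\operatorname{rank}\bigl(H(fh_s)-c\,H(f)\bigr)<n. \tag{4}$$

*Retrieve* applies (4) to every candidate, for $s=L,\ldots,0$. By (1), there are at most $2k$ candidates per level, so it finds $S_0=S$ in $O(k^4L)$ operations. Lemma 2 with $C=S$ then gives the frequencies modulo $p$, and these determine the frequencies because $p>2M$.

**Space and update time.** Each structure stores $O(kL)$ numbers of $O(\log M+\log N)$ bits, including the copy and the saved records in the strict case. A record $(i,v)$ adds to each counter $v$ times the coefficient of $f_i$ in that counter. Computing the powers successively, this takes $O(kL)$ operations.

We have proved the following. Since $L=O(\log N)$, it contains [6, Lemma 4].

**Lemma 5 (main result).** *Let $1\le k\le N$ and $L=\lfloor\log_2(N/k)\rfloor+1$. For streams over $\{1,\ldots,N\}$ with $|f_i|\le M$ at all times, there are deterministic structures as follows.*

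*(a) For strict streams, there is a strong $k$-set structure in which* IsCard, Count *and* Retrieve *each take $O(k^2)$ operations.*

*(b) For general streams, there is a weak $k$-set structure in which* Count *takes $O(k^3)$ operations and* Retrieve *takes $O(k^4L)$ operations.*

*Both occupy $O(kL(\log M+\log N))$ bits, work over a prime field of size $O(kM+N)$, and perform* Update *in $O(kL)$ operations in the worst case.* □

### 4.3 Temporary storage

The space bound remains valid if temporary storage is counted. Lemma 2 needs $O(d)$ field elements when the polynomials $P_c$ are formed one at a time. The only large temporary objects are therefore the $k\times k$ matrices in part (b), and a standard routine avoids forming them.

Given $l_0,\ldots,l_{2k-1}\in F$, the Berlekamp–Massey algorithm [8] finds the least degree $d$ of a monic polynomial $Q=\sum_b q_bz^b$ such that

$$\sum_b q_b\,l_{a+b}=0\qquad(0\le a<2k-d).$$

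It uses $O(k^2)$ operations and stores $O(k)$ field elements. For the power sums of a function $g$ as in Lemma 3, the left side is $l_a(gQ)$. When $d\le k$, Lemma 2 shows that these equations hold exactly when $Q$ vanishes on the support of $g$. The least degree is therefore $t=\operatorname{rank}H(g)$, and this routine can replace every rank computation above.

## 5 Conclusions

The $k$-set bounds of Ganguly and Majumder follow from one interpolation identity and a search of the dyadic tree. For strict streams, that search also decides the cardinality. The space used here still exceeds the counting bound $\Omega(k(\log(N/k)+\log M))$ of [6] by up to a logarithmic factor, and we do not settle whether a strong structure needs this factor.
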